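\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exap}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{From Ranking Prices to Satisficing:\\ An Elementary Proof for Robust Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\textbf{Problem definition:} A seller has a revenue target and a reference distribution for a buyer's valuation. She wants to minimize her shortfall from the target per unit of Wasserstein error in that distribution. \citet{ma2026} characterize the optimal robust satisficing (RS) mechanism by combining a minimax theorem with the solution of the corresponding robust optimization (RO) problem. We give a simpler proof of their characterization.
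\textbf{Methodology/results:} We rank prices by their reference revenue and randomize log-uniformly over the best ones. Two elementary inequalities and one identity then establish optimality. The proof uses no minimax theorem, no result about RO, and no differentiation, and it covers every reference distribution on $[0,1]$ and every feasible target. Separately, we show that the optimal mechanism is unique in the absence of ties, and that an increasing hazard rate does not ensure that all buyers prefer RS to RO.
\textbf{Managerial implications:} The seller can build her mechanism by admitting prices in decreasing order of reference revenue until their log-uniform average revenue falls to the target.

\medskip\noindent
\emph{Key words:} robust satisficing; screening; randomized pricing; Wasserstein distance
\end{abstract}

\section{Introduction}

A price tuned to an estimated valuation distribution can lose much of its revenue when the estimate is slightly wrong. Robust optimization (RO) responds by maximizing the worst revenue over a ball around the estimate. Robust satisficing (RS), due to \citet{long2023}, instead fixes a revenue target and minimizes \emph{fragility}, the largest shortfall from the target per unit of distance from the estimate.

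The central result of \citet{ma2026}, their Theorem~2, solves the RS problem for one buyer under the Wasserstein distance. On certain intervals the optimal allocation is logarithmic and the optimal payment is linear, and elsewhere both are constant. Their Theorem~1 determines the intervals and the slope. The proof passes through the RO problem in four stages. It exchanges the moves of the seller and the adversary by the von Neumann--Fan minimax theorem. It solves the resulting pricing problem on every Wasserstein ball by Theorem~4 of \citet{chen2024}. It optimizes over the balls by differentiating integrals with moving endpoints. Finally, it imports the optimal mechanism for the selected ball from \citet{chen2024}.

Our first and main contribution is a self-contained proof of both theorems that needs none of these stages. Suppose that the price has density $k/x$ on a set $S$. Under a valuation distribution with tail function $\bar P$, revenue equals $k\int_S\bar P(x)\dd x$. The Wasserstein distance is the $L^1$ distance between tail functions, so revenue falls at rate at most $k$ as the distribution moves. Now let $S$ consist of the prices whose reference revenue exceeds a level $\pi$. Capping the reference revenue curve at $\pi$ lowers the tail function only on $S$. Along this move our mechanism loses revenue at rate exactly $k$ and ends at $\pi$, while every other mechanism ends at $\pi$ or below. Hence no mechanism protects the same target with a smaller fragility. Proposition~\ref{prop-chain} records this argument, and what remains is to choose $S$ to match the target.

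Our second contribution is to complete the characterization. We drop the assumption of finitely many intervals, treat flat parts of the revenue curve, and decide when the largest target is feasible. A separate argument, which the optimality proof does not need, establishes uniqueness.

Finally, we revisit the comparison with RO. The optimal RO mechanism and the equivalence of the two frameworks follow at once from Proposition~\ref{prop-chain}. In contrast, the buyer surplus dominance asserted in Theorem~5 of \citet{ma2026} fails as stated, and we give a counterexample.

Section~\ref{sec-lit} discusses earlier work and Section~\ref{sec-model} states the model. Section~\ref{sec-rs} solves the RS problem, Section~\ref{sec-ro} turns to RO, and Section~\ref{sec-end} concludes. Appendix~\ref{app-ex} contains examples, and Appendix~\ref{app-proofs} contains the proofs.

\section{Literature Review}\label{sec-lit}

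We draw on three lines of work: screening under Wasserstein ambiguity, randomized posted pricing, and robust satisficing.

First, the mechanism and the adversarial distribution that we use are both known. \citet{li2019} solve the RO problem for discrete regular reference distributions by linear programming duality. For continuous reference distributions, their Section~3.1 outlines a saddle-point argument that pairs the logarithmic allocation with a capped revenue curve. That outline is the closest precedent for our proof, and the idea of playing these two objects against each other is theirs. It concerns a fixed ball, and it asserts the adversary's best response without a written verification. \citet{chen2024} treat general convex ambiguity sets by minimax duality and solve the Wasserstein case geometrically; we refer to their results as restated by \citet{ma2026}. Our simplification is to verify the pair directly against the satisficing constraint and to index it by the size of the price set. No radius has to be introduced, matched to the target, or optimized.

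Second, \citet{myerson1981} and \citet{riley1983} show that a posted price is optimal when the distribution is known. We include a short proof of the form that we need. Price densities proportional to $1/x$ appear in \citet{bergemann2008}, and distributions with a flat revenue curve are central to \citet{roesler2017} and \citet{carrasco2018}. Two further ingredients are standard. Our revenue guarantee is an instance of the easy direction of Kantorovich--Rubinstein duality. Our choice of a superlevel set, with ties split to reach a prescribed size, is the construction in the bathtub principle \citep[Theorem~1.14]{lieb2001}.

Third, \citet{long2023} develop the RS criterion, and \citet{ruj2023} apply satisficing to a monopolist's regret. \citet{wang2025} show that Wasserstein RO and RS models with convex objectives share a family of solutions. The model below, the statement of its solution, and its equivalence with RO are due to \citet{ma2026}.

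\textbf{Notation conventions:} The set of distributions on $[0,1]$ is $\mathcal P$. For $P\in\mathcal P$, the tail function $\bar P(x)=\mathbb P(\tilde v>x)$ is nonincreasing and right-continuous. We write $x^+=\max\{x,0\}$, and $\one$ denotes an indicator. All sets are Borel, and ``a.e.'' refers to Lebesgue measure.

\section{Model Setup: The Satisficing Problem}\label{sec-model}

A seller offers one item to a buyer with private valuation $v\in[0,1]$. A direct mechanism consists of an allocation probability $q(v)\in[0,1]$ and a payment $m(v)$. By \citet{myerson1981}, it is incentive compatible and individually rational if and only if $q$ is nondecreasing, $m(0)\le0$, and
\begin{equation}\label{eq-pay}
m(v)=m(0)+\int_0^v\bigl(q(v)-q(x)\bigr)\dd x,\qquad v\in[0,1].
\end{equation}
Replacing $m$ by $m-m(0)$ can only raise revenue. As in \citet{ma2026}, we therefore let $\mathcal M$ be the set of these mechanisms with $m(0)=0$. For them, $m$ is nonnegative and nondecreasing.

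\textbf{Wasserstein Distance.} Fix an arbitrary reference distribution $P_0\in\mathcal P$ with mean $\mu_0$. The distance from $P$ to $P_0$ is
\[
d(P,P_0)=\int_0^1|\bar P(x)-\bar P_0(x)|\dd x.
\]

\textbf{RO Framework.} For a radius $r$, the seller solves
\begin{equation}\label{RO}
\Pi^*_{RO}(r)=\sup_{(q,m)\in\mathcal M}\ \inf_{P:\,d(P,P_0)\le r}\E_P[m(\tilde v)].\tag{RO}
\end{equation}

\textbf{RS Framework.} For a target $\tau>0$, she solves
\begin{equation}\label{RS}
\inf_{(q,m)\in\mathcal M,\ k>0}k\qquad\text{s.t.}\qquad \tau\le\E_P[m(\tilde v)]+k\,d(P,P_0)\quad\text{for all }P\in\mathcal P.\tag{RS}
\end{equation}

\textbf{Reference Revenue.} Put $R(x)=x\bar P_0(x)$ and $\Pi_0=\sup_xR(x)$. Under $P_0$, a posted price $p>0$ earns $\lim_{x\uparrow p}R(x)\ge R(p)$, so $\Pi_0$ is the best posted-price revenue. We assume $\Pi_0>0$, since otherwise $P_0$ is concentrated at zero and no target is feasible. Define the \emph{size} of a set of prices $S\subseteq(0,1]$ as $\lambda(S)=\int_S\mathrm dx/x$. For $\pi\in[0,\Pi_0]$ and $k>0$, we use the functions of \citet{ma2026}:
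\begin{gather*}
d(\pi)=\int_0^1\Bigl(\bar P_0(x)-\frac{\pi}{x}\Bigr)^+\dd x=\int(R-\pi)^+\dd\lambda,\\
\rho(\pi,k)=\pi+k\,d(\pi),\qquad \rho^*(k)=\min_{\pi\in[0,\Pi_0]}\rho(\pi,k).
\end{gather*}
The function $d(\pi)$ is continuous by dominated convergence, with $d(0)=\mu_0$ and $d(\Pi_0)=0$.

\section{Robust Satisficing Mechanisms}\label{sec-rs}

Subsection~\ref{sec-bounds} gives two matching revenue bounds, and Subsection~\ref{sec-opt} derives the optimal mechanism from them. Subsection~\ref{sec-unique} addresses uniqueness.

\subsection{Matching Revenue Bounds}\label{sec-bounds}

We start from the classical fact that no mechanism beats the best posted price.

\begin{lem}\label{lem-pp}{\sf (Posted-Price Bound)}
If $x\bar P(x)\le\pi$ for all $x\in[0,1]$, then $\E_P[m(\tilde v)]\le\pi$ for all $(q,m)\in\mathcal M$.
\end{lem}

The adversary's strategy is to cap the revenue curve. For $\pi\in[0,\Pi_0]$, define $P_\pi\in\mathcal P$ by
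\[
\bar P_\pi(x)=\min\{\bar P_0(x),\pi/x\},\qquad x\in(0,1],
\]
with any remaining mass placed at zero.

The seller's strategy is to randomize over the best prices. Call a set $S\subseteq(0,1]$ of positive size a \emph{top set} with \emph{level} $\pi\in(0,\Pi_0]$ if
\[
R\ge\pi\ \text{ a.e.\ on }S\qquad\text{and}\qquad R\le\pi\ \text{ a.e.\ outside }S.
\]
Since $R(x)\le x$, such a set lies in $[\pi,1]$ up to a null set, so its size is finite. With $k=1/\lambda(S)$, the function $k/x$ is a probability density on $S$. Posting a price drawn from it gives the mechanism
\begin{equation}\label{eq-mech}
q_S(v)=k\int_{S\cap(0,v]}\frac{\mathrm dx}{x},\qquad m_S(v)=k\int_{S\cap(0,v]}\mathrm dx,
\end{equation}
which, like every randomized posted price, belongs to $\mathcal M$.

\begin{prop}\label{prop-chain}{\sf (Matching Bounds)}
Let $k>0$.
\begin{enumerate}
\item[(a)] For every $(q,m)\in\mathcal M$ and every $\pi\in[0,\Pi_0]$,
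\begin{equation}\label{eq-upper}
\E_{P_\pi}[m(\tilde v)]+k\,d(P_\pi,P_0)\le\rho(\pi,k).
\end{equation}
\item[(b)] For every top set $S$ with size $1/k$ and level $\pi$, and every $P\in\mathcal P$,
\begin{equation}\label{eq-lower}
\E_P[m_S(\tilde v)]+k\,d(P,P_0)\ge k\int_S\bar P_0(x)\dd x=\rho(\pi,k).
\end{equation}
\end{enumerate}
\end{prop}

\subsection{Optimal RS Mechanism}\label{sec-opt}

The next two results are Theorems~1 and~2 of \citet{ma2026}, stated for an arbitrary reference distribution. The first identifies the parameters of the mechanism.

\begin{thm}\label{thm-scalar}{\sf (Optimal Level and Fragility)}
\begin{enumerate}
\item[(i)] For every $k>0$ there is a top set of size $1/k$.
\item[(ii)] The function $\rho(\cdot,k)$ is strictly convex on $[0,\Pi_0]$. Its unique minimizer $\pi^*(k)$ is the level of every top set $S$ of size $1/k$, and $\rho^*(k)=k\int_S\bar P_0(x)\dd x$.
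\item[(iii)] The function $\rho^*$ is nondecreasing, is at most $\Pi_0$, and is strictly increasing as long as it is below $\Pi_0$. For $0<\tau<\Pi_0$, the equation $\rho^*(k)=\tau$ has the unique solution
\begin{equation}\label{eq-kstar}
k^*=\max_{\pi\in[0,\tau]}\frac{\tau-\pi}{d(\pi)}.
\end{equation}
\end{enumerate}
\end{thm}

In the setting of \citet{ma2026}, the top set at level $\pi$ is a finite union of intervals $[u_j(\pi),w_j(\pi))$. The condition $\lambda(S)=1/k$ is then their equation
\begin{equation}\label{eq-log}
\sum_j\ln\frac{w_j(\pi)}{u_j(\pi)}=\frac1k,
\end{equation}
and parts (i) and (ii) say that $\pi^*(k)$ is its unique solution. When $\{R=\pi\}$ has positive size, the intervals must be allowed to contain only some of the tied prices, as Example~\ref{ex-ties} shows. The definition of a top set allows this.

\begin{thm}\label{thm-main}{\sf (Optimal RS Mechanism)}
Let $0<\tau<\Pi_0$ and $k^*=(\rho^*)^{-1}(\tau)$. Let $S$ be any top set of size $1/k^*$, so that its level is $\pi^*=\pi^*(k^*)$. Then \eqref{RS} has optimal value $k^*$, attained by $(q^*_{RS},m^*_{RS})=(q_S,m_S)$.

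In particular, suppose that $S=\bigcup_{j=1}^J[u_j,w_j)$ with $u_1<w_1<\dots<u_J<w_J$, and set $u_0=w_0=0$ and $u_{J+1}=1$. Then, for $j=0,\dots,J$,
\begin{equation}\label{eq-explicit}
\bigl(q^*_{RS}(v),m^*_{RS}(v)\bigr)=
\begin{cases}
k^*\Bigl(\sum_{i=1}^{j-1}\ln\frac{w_i}{u_i}+\ln\frac{v}{u_j},\ \sum_{i=1}^{j-1}(w_i-u_i)+v-u_j\Bigr),& v\in[u_j,w_j),\\[6pt]
k^*\Bigl(\sum_{i=1}^{j}\ln\frac{w_i}{u_i},\ \sum_{i=1}^{j}(w_i-u_i)\Bigr),& v\in[w_j,u_{j+1}),
\end{cases}
\end{equation}
with $q^*_{RS}(1)=1$ and $m^*_{RS}(1)=k^*\sum_{i=1}^J(w_i-u_i)$.

If $\tau=\Pi_0$ and $\lambda\{R=\Pi_0\}>0$, the same conclusions hold with $k^*=1/\lambda\{R=\Pi_0\}$, which is the smallest solution of $\rho^*(k)=\tau$. In all remaining cases, \eqref{RS} is infeasible.
\end{thm}

The identity $\rho^*(k^*)=\tau$ can be written as
\[
\frac{1}{\lambda(S)}\int_SR\dd\lambda=\tau.
\]
Thus the seller enlarges a top set until its average reference revenue equals the target. Her fragility is the reciprocal of the size she reaches.

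\subsection{Uniqueness of the Optimal Mechanism}\label{sec-unique}

Different ways of splitting a tie can give different optimal mechanisms. Without ties, the mechanism of Theorem~\ref{thm-main} is the only one.

\begin{prop}\label{prop-unique}{\sf (Uniqueness)}
If $0<\tau<\Pi_0$ and $\lambda\{R=\pi^*\}=0$, then $(q^*_{RS},m^*_{RS})$ is the only mechanism in $\mathcal M$ that attains the optimal value of \eqref{RS}.
\end{prop}

The condition holds, for example, for every empirical reference distribution, since $R$ then takes each positive value only finitely often.

\section{Robust Mechanisms: RS vs RO Frameworks}\label{sec-ro}

Proposition~\ref{prop-chain} also yields the RO solution of \citet{li2019} and \citet{chen2024}, together with the equivalence in Theorem~4 of \citet{ma2026}.

\begin{cor}\label{cor-ro}{\sf (Optimal RO Mechanism and Equivalence)}
Let $0<r<\mu_0$, let $\pi\in(0,\Pi_0)$ solve $d(\pi)=r$, and let $S$ be a top set with level $\pi$, such as $\{R>\pi\}$. Then $\Pi^*_{RO}(r)=\pi$. The mechanism $(q_S,m_S)$ is optimal both for \eqref{RO} and for \eqref{RS} with target $\tau=\pi+r/\lambda(S)$.
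\end{cor}

\citet{ma2026} also compare the two mechanisms under the calibration $\tau=\Pi^*_{RO}(r)$. Their Theorem~5 states that every buyer is then at least as well off under RS, provided that $P_0$ has an increasing hazard rate. In their convention, increasing means nondecreasing. This condition is not sufficient.

\begin{prop}\label{prop-counter}{\sf (Failure of Buyer Surplus Dominance)}
Let $\bar P_0(x)=\exp(-\int_0^xh(t)\dd t)$, with the nondecreasing hazard rate
\[
h(x)=\begin{cases}1,&0\le x<1/20,\\ \max\{10,\,1/(1-x)\},&1/20\le x<1.\end{cases}
\]
Let $\tau=R(1/20)$ and $r=d(\tau)$, so that $\tau=\Pi^*_{RO}(r)$. Every buyer with $v\ge9/20$ has strictly lower surplus $vq(v)-m(v)$ under the RS mechanism of Theorem~\ref{thm-main} than under the RO mechanism of Corollary~\ref{cor-ro}.
\end{prop}

The highest valuations pay the reciprocal of the average hazard rate on the price interval. RS widens this interval, and widening can lower the average. The gap in the earlier argument lies in the proof of Lemma~A-2 of \citet{ma2026}: a lower bound on a positive numerator and an upper bound on a negative denominator do not give a lower bound on their quotient. Their Theorems~1 and~2 do not depend on that lemma.

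\section{Concluding Remarks}\label{sec-end}

The optimal RS mechanism can be certified directly. Randomizing log-uniformly over a top set gives a guarantee against every distribution, and one capped distribution shows that no mechanism does better. The same two bounds determine the level, the fragility, and the RO solution. For a seller, the design task reduces to ranking prices and computing an average. It remains of interest to find natural conditions on the reference distribution under which all buyers do prefer RS to RO.

\begin{thebibliography}{99}\small

\bibitem[Bergemann and Schlag(2008)]{bergemann2008}
Bergemann D, Schlag KH (2008) Pricing without priors. \emph{Journal of the European Economic Association} 6(2--3):560--569.

\bibitem[Carrasco et~al.(2018)]{carrasco2018}
Carrasco V, Farinha Luz V, Kos N, Messner M, Monteiro P, Moreira H (2018) Optimal selling mechanisms under moment conditions. \emph{Journal of Economic Theory} 177:245--279.

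\bibitem[Chen et~al.(2024)]{chen2024}
Chen Z, Hu Z, Wang R (2024) Screening with limited information: A dual perspective. \emph{Operations Research} 72(4):1487--1504.

\bibitem[Li et~al.(2019)]{li2019}
Li Y, Lu P, Ye H (2019) Revenue maximization with imprecise distribution. arXiv:1903.00836.

\bibitem[Lieb and Loss(2001)]{lieb2001}
Lieb EH, Loss M (2001) \emph{Analysis}, 2nd ed. (American Mathematical Society, Providence, RI).

\bibitem[Long et~al.(2023)]{long2023}
Long DZ, Sim M, Zhou M (2023) Robust satisficing. \emph{Operations Research} 71(1):61--82.

\bibitem[Ma et~al.(2026)]{ma2026}
Ma S, Lu L, Long DZ (2026) From optimization to satisficing: Robust screening under distributional ambiguity. arXiv:2605.17741, version of May 2026.

\bibitem[Mohajerin Esfahani and Kuhn(2018)]{esfahani2018}
Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. \emph{Mathematical Programming} 171:115--166.

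\bibitem[Myerson(1981)]{myerson1981}
Myerson RB (1981) Optimal auction design. \emph{Mathematics of Operations Research} 6(1):58--73.

\bibitem[Riley and Zeckhauser(1983)]{riley1983}
Riley J, Zeckhauser R (1983) Optimal selling strategies: When to haggle, when to hold firm. \emph{Quarterly Journal of Economics} 98(2):267--289.

\bibitem[Roesler and Szentes(2017)]{roesler2017}
Roesler AK, Szentes B (2017) Buyer-optimal learning and monopoly pricing. \emph{American Economic Review} 107(7):2072--2080.

\bibitem[Rujeerapaiboon et~al.(2023)]{ruj2023}
Rujeerapaiboon N, Wei Y, Xue Y (2023) Target-oriented regret minimization for satisficing monopolists. \emph{Conference on Web and Internet Economics (WINE)}.

\bibitem[Wang et~al.(2025)]{wang2025}
Wang Z, Ran L, Zhou M, He L (2025) On the equivalence and performance of distributionally robust optimization and robust satisficing models. \emph{Manufacturing \& Service Operations Management}, doi:10.1287/msom.2023.0531.

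\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Appendix}\end{center}

\noindent
Sections~\ref{pf-lem}--\ref{pf-main} form the complete proof of Theorems~\ref{thm-scalar} and~\ref{thm-main}. The later sections prove the additional results.

\section{Supplemental Examples}\label{app-ex}

\begin{exap}{\sf (Uniform Reference Distribution)}
Here $R(x)=x(1-x)$, so the top sets are the intervals $[u,1-u)$ with $0<u<1/2$. Size $1/k$ requires $u=1/(1+e^{1/k})$. Theorem~\ref{thm-scalar} gives
\[
\rho^*(k)=\frac{k(1-2u)}{2}=\frac k2\cdot\frac{e^{1/k}-1}{e^{1/k}+1},
\]
in agreement with Example~1 of \citet{ma2026}.
\end{exap}

\begin{exap}\label{ex-ties}{\sf (A Tie That Must Be Split)}
Let $\bar P_0(x)=1$ on $[0,1/2)$ and $\bar P_0(x)=1/(4x)$ on $[1/2,1)$. Then $\lambda\{R>1/4\}=\ln2$ and $\lambda\{R\ge1/4\}=\ln4$. For $k=1/\ln3$, no set of the form $\{R>\pi\}$ or $\{R\ge\pi\}$ therefore satisfies \eqref{eq-log}. The top set $[1/4,3/4)$ does. Its mechanism is optimal for the target $\tau=(1+\ln(3/2))/(4\ln3)$, which is below $\Pi_0=1/2$.
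\end{exap}

\section{Technical Proofs}\label{app-proofs}

\subsection{Proof of Lemma \ref{lem-pp}}\label{pf-lem}

For $0\le t<q(1)$, let $p_t=\inf\{x:q(x)>t\}$. If $t<q(v)$, then $p_t\le v$, and the set $\{x\in[0,v]:q(x)\le t\}$ has length $p_t$. Computing the area in \eqref{eq-pay} by horizontal slices gives
\[
m(v)=\int_0^{q(v)}p_t\dd t\le\int_0^{q(1)}p_t\,\one(v\ge p_t)\dd t.
\]
Every $p\in(0,1]$ satisfies $p\,\mathbb P(\tilde v\ge p)=\lim_{x\uparrow p}x\bar P(x)\le\pi$. Taking expectations yields $\E_P[m(\tilde v)]\le q(1)\pi\le\pi$. \qed

\subsection{Proof of Proposition \ref{prop-chain}}

(a) By construction, $x\bar P_\pi(x)\le\pi$ and $d(P_\pi,P_0)=d(\pi)$. Now apply Lemma~\ref{lem-pp}.

\medskip\noindent
(b) Taking expectations in \eqref{eq-mech} and using the definition of the distance,
\[
\E_P[m_S(\tilde v)]=k\int_S\bar P(x)\dd x\ge k\int_S\bar P_0(x)\dd x-k\,d(P,P_0).
\]
Since $S$ is a top set with level $\pi$ and $k\lambda(S)=1$,
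\[
k\int_S\bar P_0(x)\dd x=\pi+k\int_S(R-\pi)\dd\lambda=\pi+k\,d(\pi).
\]
Together these give \eqref{eq-lower}. \qed

\subsection{Proof of Theorem \ref{thm-scalar}}

(i) For $c>0$, the size $\lambda\{R>c\}$ is finite and nonincreasing in $c$, and it vanishes at $c=\Pi_0$. It tends to infinity as $c\downarrow0$, because $R>0$ on some interval $(0,\delta)$. Hence $\pi=\inf\{c>0:\lambda\{R>c\}\le1/k\}$ lies in $(0,\Pi_0]$. Letting $c\downarrow\pi$ and $c\uparrow\pi$ gives
\[
\lambda\{R>\pi\}\le1/k\le\lambda\{R\ge\pi\}.
\]
As $t$ runs from $0$ to $1$, the size of $\{R>\pi\}\cup(\{R=\pi\}\cap(0,t])$ moves continuously between these two bounds. For some $t$ it equals $1/k$.

\medskip\noindent
(ii) Let $S$ be a top set with size $1/k$ and level $\pi$. For any $\pi'\in[0,\Pi_0]$, inequalities \eqref{eq-lower} and \eqref{eq-upper} give
\[
\rho(\pi,k)\le\E_{P_{\pi'}}[m_S(\tilde v)]+k\,d(P_{\pi'},P_0)\le\rho(\pi',k).
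\]
So $\pi$ is a minimizer, and $\rho^*(k)=k\int_S\bar P_0(x)\dd x$ by \eqref{eq-lower}.

For strict convexity, take $0\le a<c<b\le\Pi_0$ and let $y=\inf\{x:R(x)>c\}$. Right-continuity gives $R(y)\ge c$, so $y>0$. Every $x$ in the nonempty interval $(ay/c,y)$ satisfies
\[
a<cx/y\le x\bar P_0(y)\le R(x)\le c<b.
\]
For these $x$, the convex function $z\mapsto(R(x)-z)^+$ has its kink in $(a,b)$, so it lies strictly below its chord on $(a,b)$. For all other $x$ it lies weakly below its chord. Integrating in $x$ shows that $d$, and hence $\rho(\cdot,k)$, is strictly convex. The same interval shows that $d(a)>0$ for every $a<\Pi_0$.

\medskip\noindent
(iii) We have $\rho^*(k)\le\rho(\Pi_0,k)=\Pi_0$. For $k'<k$ and $\pi=\pi^*(k)$,
\[
\rho^*(k')\le\rho(\pi,k')\le\rho(\pi,k)=\rho^*(k).
\]
If $\rho^*(k)<\Pi_0$, then $\pi<\Pi_0$, so $d(\pi)>0$ and the second inequality is strict.

For $0<\tau<\Pi_0$, the function $d$ is continuous and positive on $[0,\tau]$, so the maximum in \eqref{eq-kstar} is attained and positive. By its definition, $\rho(\pi,k^*)\ge\tau$ for all $\pi\in[0,\Pi_0]$, with equality at a maximizer. Thus $\rho^*(k^*)=\tau$, and strict monotonicity makes this solution unique. \qed

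\subsection{Proof of Theorem \ref{thm-main}}\label{pf-main}

Fix $k>0$. If some mechanism satisfies the constraint of \eqref{RS} with this $k$, then \eqref{eq-upper} at $\pi=\pi^*(k)$ gives $\tau\le\rho^*(k)$. Conversely, if $\tau\le\rho^*(k)$, then \eqref{eq-lower} shows that $(q_S,m_S)$ satisfies the constraint for every top set $S$ of size $1/k$. It remains to find the least $k$ with $\rho^*(k)\ge\tau$.

By Theorem~\ref{thm-scalar}(iii), this is $(\rho^*)^{-1}(\tau)$ when $\tau<\Pi_0$, and there is no such $k$ when $\tau>\Pi_0$. For $\tau=\Pi_0$, recall that $\rho^*(k)$ is the $\lambda$-average of $R\le\Pi_0$ over any top set of size $1/k$. It equals $\Pi_0$ exactly when a set of that size fits inside $\{R=\Pi_0\}$, that is, when $1/k\le\lambda\{R=\Pi_0\}$.

Finally, evaluating the integrals in \eqref{eq-mech} over a union of intervals gives \eqref{eq-explicit} and the values at $v=1$. \qed

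\subsection{Proof of Proposition \ref{prop-unique}}

Write $k=k^*$, $\pi=\pi^*$, and $S=\{R>\pi\}$. Then $\lambda(S)=1/k$ and $S\subseteq(\pi,1]$, so $0<\pi<1$. Let $(q,m)\in\mathcal M$ satisfy the constraint of \eqref{RS} with this $k$, and define
\[
g(v)=\inf_{0\le x\le v}\,[m(x)+k(v-x)]=\inf_{0\le x\le1}\,[m(x)+k(v-x)^+].
\]
The two infima agree because $m$ is nondecreasing. This envelope is familiar from Wasserstein duality \citep{esfahani2018}, and \citet{li2019} use a discrete analogue. The second expression shows that $g$ is nondecreasing and $k$-Lipschitz, with $0\le g\le m$. Hence $g(0)=0$, $0\le g'\le k$ a.e., and $\E_P[g(\tilde v)]=\int_0^1g'(x)\bar P(x)\dd x$ for every $P$.

First, we show that $\E_{P_0}[g(\tilde v)]\ge\tau$. Let $T(v)$ be the smallest minimizer of $m(x)+k(v-x)$ among the multiples of $1/n$ in $[0,v]$. Rounding $x$ down raises this expression by at most $k/n$, so the minimum is at most $g(v)+k/n$. Let $P$ be the law of $T(\tilde v)$ under $P_0$. Since $T(v)\le v$, we have $\bar P\le\bar P_0$ and $d(P,P_0)=\E_{P_0}[\tilde v-T(\tilde v)]$. The constraint at $P$ gives $\tau\le\E_{P_0}[g(\tilde v)]+k/n$. Now let $n\to\infty$.

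Second, for $0<\varepsilon<1$, let $G_\varepsilon\in\mathcal P$ have tail function $\min\{1,\varepsilon/x\}$ on $(0,1)$. By Lemma~\ref{lem-pp},
\begin{equation}\label{eq-budget}
\varepsilon\int_\varepsilon^1\frac{g'(x)}{x}\dd x\le\E_{G_\varepsilon}[g(\tilde v)]\le\E_{G_\varepsilon}[m(\tilde v)]\le\varepsilon.
\end{equation}
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\int g'\dd\lambda\le1$. Therefore
\[
\tau\le\E_{P_0}[g(\tilde v)]=\pi\int g'\dd\lambda+\int g'\,(R-\pi)\dd\lambda\le\pi+k\,d(\pi)=\tau.
\]
Equality forces $g'=k$ a.e.\ on $\{R>\pi\}$ and $g'=0$ a.e.\ on $\{R<\pi\}$. Thus $g=m_S$.

Third, at $\varepsilon=\pi$ the two ends of \eqref{eq-budget} are now equal. Since $G_\pi$ has a positive density on $(\pi,1)$ and an atom at $1$, we get $m=g$ a.e.\ on $(\pi,1)$ and $m(1)=g(1)$. As $m$ is monotone and $g$ is continuous, $m=g$ on all of $(\pi,1]$, and $0\le m\le g(\pi)=0$ on $[0,\pi]$. Hence $m=m_S$.

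Finally, by \eqref{eq-pay}, the difference $D=q-q_S$ satisfies $vD(v)=\int_0^vD(x)\dd x$ for all $v$. On $(0,1]$ it is therefore continuous, then differentiable with $D'=0$, and so constant. The constant is nonnegative because $q_S(\pi)=0$, and nonpositive because $q_S(1)=1$. Monotonicity then gives $q(0)=0$, so $q=q_S$. \qed

\subsection{Proof of Corollary \ref{cor-ro}}

Let $k=1/\lambda(S)$. By \eqref{eq-lower}, every $P\in\mathcal P$ satisfies
\[
\E_P[m_S(\tilde v)]\ge\pi+kr-k\,d(P,P_0).
\]
So $(q_S,m_S)$ earns at least $\pi$ on the ball of radius $r$, and it meets the target $\pi+kr$ with fragility $k$. The distribution $P_\pi$ is at distance $r$ from $P_0$ and, by Lemma~\ref{lem-pp}, holds every mechanism to revenue at most $\pi$. Hence no mechanism guarantees more than $\pi$ on the ball. Likewise, any fragility $k'$ that is feasible for the target $\pi+kr$ satisfies $\pi+kr\le\pi+k'r$, so $k'\ge k$. \qed

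\subsection{Proof of Proposition \ref{prop-counter}}

The function $R$ is continuous, vanishes at $0$ and $1$, and has derivative $\bar P_0(x)(1-xh(x))$ on $(0,1)$ except at $1/20$. It is therefore strictly increasing up to $1/10$ and strictly decreasing afterwards. In particular, $0<\tau<\Pi_0$. Up to a null set, each top set is an interval $[u,w)$ with $R(u)=R(w)$, that is, $\ln(w/u)=\int_u^wh(x)\dd x$. Under its mechanism, a buyer with $v\ge w$ receives the item with certainty and pays
\begin{equation}\label{eq-top}
\frac{w-u}{\ln(w/u)}=\Bigl(\frac1{w-u}\int_u^wh(x)\dd x\Bigr)^{-1}.
\end{equation}

The RO interval has level $\tau$, so it is $[1/20,w_{RO})$. The RS interval $[u_{RS},w_{RS})$ has level $\pi^*=\tau-k^*d(\pi^*)$. This is strictly below $\tau$, since $d>0$ on $[0,\tau]$. Hence
\[
u_{RS}<1/20<w_{RO}<w_{RS}.
\]
Because $h\ge10$ beyond $1/20$, we have $\mu_0\le1/20+1/10=3/20$. Also $\tau=e^{-1/20}/20\ge19/400$, and $\tau\le k^*\mu_0$ by Theorem~\ref{thm-scalar}(ii). Therefore
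\[
10\Bigl(w_{RS}-\frac1{20}\Bigr)\le\int_{u_{RS}}^{w_{RS}}h(x)\dd x=\frac1{k^*}\le\frac{\mu_0}{\tau}\le\frac{60}{19}<4,
\]
which gives $w_{RS}<9/20$. It follows that $h=10$ on $[1/20,w_{RS})$, while $h=1$ on $[u_{RS},1/20)$. The average hazard rate is thus exactly $10$ on the RO interval and strictly less than $10$ on the RS interval.

A buyer with $v\ge9/20$ receives the item with certainty under both mechanisms. By \eqref{eq-top}, he pays $1/10$ under RO and strictly more under RS. \qed

\end{document}
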